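\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dH}{\mathsf{d}_H}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem*{hypD}{Hypotheses (D)}

\title{Parametrisation of Convex Lipschitz Continuity Inclusions\\ by Well-Posed Control Systems}
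\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnet and Frankowska showed that controlled continuity equations can be rewritten as differential inclusions in Wasserstein spaces. We study the converse, with a control set that does not depend on the state. For convex-valued inclusions satisfying their Cauchy--Lipschitz hypotheses, and on a ball large enough to contain the trajectories, we build a control system with the same solutions in which each control generates exactly one trajectory. Its velocity has modulus $s\sqrt{\log(1/s)}$ from $W_2$ to $L^2(\mu)$. Its trajectories are H\"older continuous in the initial datum for $W_p$, $1\le p<\infty$, with every exponent below $\min\{p/2,2/p\}$. An example shows that the modulus is optimal, that the threshold is the best one valid in all dimensions, and that Lipschitz dependence can be impossible for every such $p$. For the uniform norm and $W_1$, the critical H\"older exponent of parametrisations in $\R^d$ is $1/(d+1)$, and a second construction attains it when $d\ge2$.
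\end{abstract}

\section{Introduction}

A large population of interacting agents steered by a central planner is commonly described by a curve of probability measures solving a \textit{controlled continuity equation}
\begin{equation}\label{eq:CS}
\partial_t\mu(t)+\Div\big(v(t,\mu(t),u(t))\,\mu(t)\big)=0 .
\end{equation}
To study such systems with set-valued methods, Bonnet and Frankowska \cite{BF20} introduced the \textit{continuity inclusions}
\begin{equation}\label{eq:DI}
\partial_t\mu(t)\in-\Div\big(V(t,\mu(t))\,\mu(t)\big),
\end{equation}
in which $V(t,\mu)$ is a set of Lipschitz vector fields depending in a Lipschitz way on $\mu$. They proved that \eqref{eq:CS} has the same solutions as the inclusion defined by its admissible velocities. Filippov estimates, compactness and relaxation for \eqref{eq:DI} were developed further in \cite{BF21,BF23}.

This correspondence starts from a control system. Here we start from the inclusion: \textit{is every convex continuity inclusion a well-posed control system?} We ask that the control set be independent of $\mu$, since otherwise one could take $V(t,\mu)$ itself as the control set. With a fixed control set, the same control can be applied to every initial distribution, and one can ask how the outcome depends on the latter.

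In $\R^n$ the answer is classical. A Lipschitz set-valued map with compact convex values can be written as $F(t,x)=f(t,x,U)$ with $f$ Lipschitz in $x$, see \cite{Ornelas} and \cite[Chapter 9]{AF}. The proof uses the Steiner point, whose Lipschitz constant is of order $\sqrt n$. Substitutes exist in Banach spaces for sets of bounded dimension (see \cite{FS} and the references therein), but there is no Lipschitz selector for general convex sets in infinite dimension \cite{PY}. The sets $V(t,\mu)$ are in general infinite-dimensional. Metric projections provide H\"older selections \cite{Daniel}, but H\"older regularity does not ensure uniqueness of trajectories. We are not aware of earlier work on this question in Wasserstein spaces.

We show that the answer depends on how regularity is measured. Let $V$ have convex values and satisfy the hypotheses of \cite{BF20}, and restrict it to a sufficiently large ball of $\R^d$.
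\begin{itemize}
\item For the uniform norm and the distance $W_1$, in which the hypotheses are formulated, there is a parametrisation with H\"older exponent $1/(d+1)$ if $d\ge2$, and with every exponent below $1/2$ if $d=1$ (Theorem \ref{thm:Holder}).
\item Another parametrisation has modulus $s\sqrt{\log(1/s)}$ from $W_2$ to $L^2(\mu)$ (Theorem \ref{thm:Osgood}). The resulting control system is well posed. Its solutions are H\"older continuous in the initial datum for $W_p$, $1\le p<\infty$, with every exponent below $\min\{p/2,2/p\}$ (Theorem \ref{thm:WP}).
\item In every dimension, the exponent $1/(d+1)$ and the modulus $s\sqrt{\log(1/s)}$ cannot be improved. The threshold $\min\{p/2,2/p\}$ is the best one independent of $d$ (Theorem \ref{thm:Sharp}).
\end{itemize}
The last result should be compared with the Filippov estimates of \cite{BF21,BF23}. These allow one to follow any \textit{single} solution from a nearby initial datum with a linear error. In our example, there is no way of choosing solutions for \textit{all} initial data which is Lipschitz in some $W_p$, $1\le p<\infty$. Unless $p=2$, even H\"older exponents close to one are excluded.

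The well-posed parametrisation borrows two ideas from metric geometry. The reduction to a Dirichlet energy and the use of a resolvent come from Ball's work on Lipschitz extensions \cite{Ball}. The quadratic estimate for this resolvent is a form of the Markov type $2$ property of $W_2$, see \cite{Ohta} and \cite{ANN}. As in the latter, we lift Markov chains along transport plans.

\medskip

Section \ref{sec:Pre} fixes the setting and collects the tools that we need. The two parametrisations are constructed in Section \ref{sec:Par}, and the well-posedness of the second one is proved in Section \ref{sec:WP}. Section \ref{sec:Ex} contains the example, and Section \ref{sec:Fut} lists what remains open.

\section{Preliminaries}\label{sec:Pre}

We refer to \cite{AGS} for optimal transport and to \cite{AF} for set-valued maps. We write $\Pc(Z)$ for the Borel probability measures on a compact subset $Z$ of a Hilbert space, $\Pc_c(\R^d)$ for the compactly supported ones on $\R^d$, and $\Gamma(\mu,\nu)$ for the transport plans between $\mu$ and $\nu$. For $p\in[1,+\infty)$, let
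\[
W_p(\mu,\nu):=\min_{\gamma\in\Gamma(\mu,\nu)}\|x-y\|_{L^p(\gamma)} .
\]
Balls $B(x,r)$ are closed, and $\dH$ denotes the Hausdorff distance. Sets of vector fields are always compared in the uniform norm $\|\cdot\|_\infty$. We shall use the increasing modulus
\[
\omega(s):=s\big(1+\log^+(1/s)\big)^{1/2},\qquad \omega(0):=0 .
\]

Fix $T,r>0$ and $m\in L^1([0,T],\R_+)$. Let $\rho$ solve $\dot\rho=m(t)(1+2\rho)$ with $\rho(0)=r$, and set $K:=B(0,R)\subset\R^d$ for some $R\ge\rho(T)$.

\begin{hypD}
The map $V:[0,T]\times\Pc(K)\rightrightarrows C^0(K,\R^d)$ has non-empty closed convex values. There are $l,L\in L^1([0,T],\R_+)$ such that, for almost every $t$ and all $\mu,\nu\in\Pc(K)$:
\begin{enumerate}
\item[$(i)$] $V(\cdot,\mu)$ is measurable;
\item[$(ii)$] $|v(x)|\le m(t)\big(1+|x|+\int|y|\,d\mu(y)\big)$ for all $v\in V(t,\mu)$ and $x\in K$;
\item[$(iii)$] $\Lip(v)\le l(t)$ for all $v\in V(t,\mu)$;
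\item[$(iv)$] $\dH(V(t,\mu),V(t,\nu))\le L(t)W_1(\mu,\nu)$.
\end{enumerate}
\end{hypD}

If a convex-valued map satisfies the hypotheses bearing the same name in \cite{BF20}, then its restriction to $K$ satisfies those above. By $(ii)$, the solutions issued from $\Pc(B(0,r))$ remain supported in $K$, and we work on this ball throughout. Setting $V:=\{0\}$ on a negligible set of times, we assume that (D) holds for every $t$.

\begin{Def}
A continuous curve $\mu:[0,T]\to\Pc(K)$ solves \eqref{eq:DI} if $\partial_t\mu+\Div(b\mu)=0$ in the sense of distributions on $(0,T)\times\R^d$, for some measurable selection $b(t)\in V(t,\mu(t))$.
\end{Def}

Fields on $K$ are extended to $\R^d$ by composition with the projection $\pi_K$ onto $K$. The above continuity equation then has a unique solution for each initial datum, namely its pushforward by the flow of $b$ \cite[Section 8.1]{AGS}.

The next two lemmas are known, and we include their short proofs. The first is the intersection lemma of the classical parametrisation theory, see \cite[Chapter 9]{AF} for its Euclidean version.

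\begin{lem}\label{lem:Int}
For a non-empty compact convex subset $A$ of a normed space and a point $u$, let $I(A,u):=A\cap B(u,2\dist(u,A))$. Then
\[
\dH\big(I(A,u),I(A',u')\big)\le10\,\dH(A,A')+11\|u-u'\| .
\]
\end{lem}

\begin{proof}
Since $I(A,u)=u+I(A-u,0)$, we may assume that $u=u'=0$. Let $\delta:=\dH(A,A')$, and let $z\in A'$ have minimal norm $s$. Given $x\in I(A,0)$, take $x'\in A'$ with $\|x-x'\|\le\delta$. Then $e:=\|x'\|-2s\le3\delta$. If $e\le0$, then $x'\in I(A',0)$. Otherwise, set $\theta:=e/(s+e)$. The point $(1-\theta)x'+\theta z\in A'$ has norm at most $2s$, and its distance to $x'$ is at most $\theta(3s+e)\le9\delta$.
\end{proof}

The second lemma goes back to Lindenstrauss, see \cite[Chapter 1]{BL}.

\begin{lem}\label{lem:Ext}
Let $S$ be a non-empty compact subset of a metric space $(Z,\mathsf d)$. Let $F$ be a $\Lambda$-Lipschitz map from $S$ into the non-empty compact convex subsets of a finite-dimensional normed space. Then $F$ has a $9\Lambda$-Lipschitz extension to $Z$ with values of the same kind.
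\end{lem}

\begin{proof}
Let $\delta:=\dist(z,S)$. Define $\tilde F(z)$ as the closed convex hull of the sets $F(s)+B\big(0,3\Lambda(2\delta-\mathsf d(z,s))\big)$, over all $s\in S$ with $\mathsf d(z,s)\le2\delta$. Then $\tilde F=F$ on $S$. Fix a linear form of norm one, and let $h(s)$ be its maximum on $F(s)$. If $s_0\in S$ is nearest to $z$ and $\mathsf d(z,s)>2\delta$, then
\[
h(s)-3\Lambda\mathsf d(z,s)\le h(s_0)+\Lambda\delta-2\Lambda\mathsf d(z,s)\le h(s_0)-3\Lambda\delta .
\]
The maximum of the form on $\tilde F(z)$ is therefore $6\Lambda\dist(z,S)+\sup_{s\in S}\big(h(s)-3\Lambda\mathsf d(z,s)\big)$, which is $9\Lambda$-Lipschitz in $z$.
\end{proof}

On $\R^M$, we write $|\cdot|$ for the Euclidean norm and $\|y\|_p:=(\frac1M\sum_k|y_k|^p)^{1/p}$ for the \textit{normalised} $\ell^p$-norms. The following property of random sign matrices is only used in Section \ref{sec:Ex}.

\begin{thm}[see \cite{LPRTV}]\label{thm:Signs}
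There is $c_0\in(0,1]$ such that, for all large $n$, one can find $\zeta_1,\dots,\zeta_n\in\{-1,1\}^{2n}$ with
\[
c_0|x|\le\Big\|\sum_ix_i\zeta_i\Big\|_1\le\Big\|\sum_ix_i\zeta_i\Big\|_2\le c_0^{-1}|x|\qquad\text{for all }x\in\R^n .
\]
\end{thm}

\section{Parametrisations of continuity inclusions}\label{sec:Par}

Our control set is the compact convex set
\[
\U:=\big\{u\in C^0(K,\R^d)~\text{s.t.}~\|u\|_\infty\le1,\ \Lip(u)\le1\big\}.
\]
Let $(\Kc,\dH)$ be the compact metric space of its non-empty closed convex subsets. Under (D), we set
\[
\kappa(t):=1+(1+2R)m(t)+l(t)+L(t),\qquad \bar V(t,\mu):=V(t,\mu)/\kappa(t)\in\Kc .
\]
As a $\Kc$-valued map, $\bar V$ is $1$-Lipschitz in $\mu$ for $W_1$, and it is measurable in $t$ by \cite[Theorem III.2]{CV}.

\begin{Def}\label{def:Par}
A \textnormal{parametrisation} of $V$ is a map $v:[0,T]\times\Pc(K)\times\U\to C^0(K,\R^d)$, measurable in $t$ and continuous in $(\mu,u)$, such that $v(t,\mu,u)\in V(t,\mu)$ for all $(t,\mu,u)$, and $v(t,\mu,u)=\kappa(t)u$ whenever $u\in\bar V(t,\mu)$. In particular, $v(t,\mu,\U)=V(t,\mu)$.
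\end{Def}

\subsection{H\"older parametrisation in the uniform norm}

The first construction projects the control onto $\bar V(t,\mu)$. The optimal exponent is obtained by taking this projection in the Sobolev space $H^{1/2}$.

\begin{thm}\label{thm:Holder}
Assume \textnormal{(D)}. Let $\alpha=1/(d+1)$ if $d\ge2$, and let $\alpha\in(0,1/2)$ if $d=1$. Then $V$ has a parametrisation such that
\[
\|v(t,\mu,u)-v(t,\nu,u')\|_\infty\le C\kappa(t)\big(W_1(\mu,\nu)+\|u-u'\|_\infty\big)^{\alpha},
\]
where $C$ depends only on $d,R,\alpha$.
\end{thm}

\begin{proof}
Fix a compactly supported Lipschitz function $\psi$ equal to $1$ on $K$, and let $Ew:=\psi\cdot(w\circ\pi_K)$. Endow the Lipschitz fields on $K$ with the scalar product $\langle w,z\rangle_*:=\langle Ew,Ez\rangle_{H^{1/2}(\R^d)}$, defined through the Fourier transform. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Pair}
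|\langle w,z\rangle_*|\le\|Ew\|_{L^2}\|Ez\|_{H^1}\le C\|w\|_\infty\qquad\text{for all }w,z\in\U-\U .
\end{equation}
In particular, $\U$ is compact for $\|\cdot\|_*$. Each $u\in\U$ thus has a unique nearest point $s(A,u)$ in $A\in\Kc$ for this norm.

Let $s:=s(A,u)$, $s':=s(A',u')$ and $\delta:=\dH(A,A')$. Choose $z\in A$ with $\|z-s'\|_\infty\le\delta$. Since $\langle s-u,z-s\rangle_*\ge0$, estimate \eqref{eq:Pair} yields $\langle s-u,s'-s\rangle_*\ge-C\delta$. Adding the symmetric inequality, we obtain
\[
\|s-s'\|_*^2\le C\delta+\langle u-u',s-s'\rangle_*\le C\big(\delta+\|u-u'\|_\infty\big).
\]
Let $\eta:=\|s-s'\|_\infty$. The field $E(s-s')$ is $C$-Lipschitz, so its norm is at least $\eta/2$ on a ball of radius $\eta/(2C)$. By the Sobolev embedding,
\[
\eta^{1+d/q}\le C\|E(s-s')\|_{L^q}\le C\|s-s'\|_* ,
\]
where $q=2d/(d-1)$ if $d\ge2$, and $q\in[2,+\infty)$ is arbitrary if $d=1$. In the first case $2(1+d/q)=d+1$, and in the second we take $q$ large. Hence $\eta\le C(\delta+\|u-u'\|_\infty)^\alpha$, and it suffices to set $v(t,\mu,u):=\kappa(t)\,s(\bar V(t,\mu),u)$.
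\end{proof}

\subsection{Selections along transport plans}

We shall see that Theorem \ref{thm:Holder} cannot be improved. However, uniqueness of trajectories only requires an estimate on the velocities in $L^2(\mu)$. As this space varies with $\mu$, we compare its elements along transport plans.

\begin{prop}\label{prop:Sel}
Let $Z$ be a compact subset of a separable Hilbert space, of diameter at most $D\ge1$, and let $\Sc\subset\Pc(Z)$. For each $\mu\in\Sc$, let $F(\mu)\subset L^2(\mu;\R^d)$ be non-empty, compact and convex. Suppose that for all $\mu,\nu\in\Sc$, $\gamma\in\Gamma(\mu,\nu)$ and $g\in F(\nu)$, there is $f\in F(\mu)$ with
\begin{equation}\label{eq:PlanLip}
\|f(x)-g(y)\|_{L^2(\gamma)}\le\|x-y\|_{L^2(\gamma)} .
\end{equation}
Then there are $f_\mu\in F(\mu)$ and $W_2$-optimal plans $\gamma_{\mu\nu}\in\Gamma(\mu,\nu)$ such that
\begin{equation}\label{eq:Sel}
\|f_\mu(x)-f_\nu(y)\|_{L^2(\gamma_{\mu\nu})}\le C\,\omega(W_2(\mu,\nu))\qquad\text{for all }\mu,\nu\in\Sc ,
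\end{equation}
where $C$ depends only on $D$.
\end{prop}

\begin{proof}
\textit{Step 1: reduction to an energy estimate.} Since $D\omega(s/D)\le(1+\log D)^{1/2}\omega(s)$, we may rescale and assume that $D=1$. Fix optimal plans such that $\gamma_{\nu\mu}$ is the transpose of $\gamma_{\mu\nu}$. The conditions \eqref{eq:Sel} define closed subsets of the compact space $\prod_\mu F(\mu)$. It is thus enough to treat finitely many distinct measures $\mu_1,\dots,\mu_n$, $n\ge2$, with an absolute constant. Write
\[
\F:=\prod_iF(\mu_i),\quad\gamma_{ij}:=\gamma_{\mu_i\mu_j},\quad s_{ij}:=W_2(\mu_i,\mu_j),\quad[f]_{ij}:=\|f_i(x)-f_j(y)\|_{L^2(\gamma_{ij})}.
\]
Given weights $w_{ij}=w_{ji}>0$ for $i\ne j$, and $w_{ii}=0$, let $Q(f):=\frac12\sum_{i,j}w_{ij}[f]_{ij}^2$. We claim that
\begin{equation}\label{eq:Energy}
\min_{\F}Q\le C_1\sum_{i,j}w_{ij}\,\omega(s_{ij})^2
\end{equation}
for an absolute constant $C_1$.

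This implies the result. Indeed, the families $(z_{ij})_{i<j}$ which dominate $([f]_{ij}^2)_{i<j}$ for some $f\in\F$ form a closed convex set. If it did not contain $(2C_1\omega(s_{ij})^2)_{i<j}$, it would be strictly separated from this point by a linear form with non-negative coefficients. Increasing these slightly would produce weights contradicting \eqref{eq:Energy}.

\smallskip
\textit{Step 2: a resolvent estimate.} Let $a_i>0$, and let $w'_{ij}=w'_{ji}\ge0$ with $w'_{ii}=0$. Endow $\prod_iL^2(\mu_i)$ with the scalar product $\langle f,g\rangle:=\sum_ia_i\int f_i\cdot g_i\,d\mu_i$. For $\eta\in\Gamma(\mu_i,\mu_j)$, let $T_\eta:L^2(\mu_j)\to L^2(\mu_i)$ be the conditional expectation defined by $\int f\cdot T_\eta g\,d\mu_i=\int f(x)\cdot g(y)\,d\eta$. Operators act coordinatewise on vector-valued functions. Set
\begin{equation}\label{eq:A}
(Af)_i:=\frac1{a_i}\sum_jw'_{ij}\big(f_i-T_{\gamma_{ij}}f_j\big).
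\end{equation}
By symmetry,
\[
\langle Af,g\rangle=\tfrac12\sum_{i,j}w'_{ij}\int\big(f_i(x)-f_j(y)\big)\cdot\big(g_i(x)-g_j(y)\big)\,d\gamma_{ij},
\]
so $A$ is self-adjoint and non-negative. Its resolvent $\Rc:=(\mathrm{Id}+A)^{-1}$ has norm at most one. We show that
\begin{equation}\label{eq:Res}
\dist(\Rc g,\F)^2\le\sum_{i,j}w'_{ij}s_{ij}^2\qquad\text{for all }g\in\F .
\end{equation}

Call an operator \textit{averaging} if it has the form $(Pf)_i=\sum_jq_{ij}T_{\eta_{ij}}f_j$, where $(q_{ij})$ is a stochastic matrix and $\eta_{ij}\in\Gamma(\mu_i,\mu_j)$. Since $\eta\mapsto T_\eta$ is affine and plans can be glued, averaging operators are stable under countable convex combinations and under composition. For $c$ large, $P:=\mathrm{Id}-A/c$ is averaging and has norm at most one. Hence
\[
\Rc=\sum_{k\ge0}\frac{c^k}{(1+c)^{k+1}}P^k
\]
is averaging, and we denote its data by $q_{ij},\eta_{ij}$.

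Apply \eqref{eq:PlanLip} to $\eta_{ij}$ and $g_j$ to obtain $f_{ij}\in F(\mu_i)$. By convexity, $\sum_jq_{ij}f_{ij}\in F(\mu_i)$. Writing $X_i(x):=x$, Jensen's inequality gives
\[
\dist(\Rc g,\F)^2\le\sum_{i,j}a_iq_{ij}\int|x-y|^2d\eta_{ij}
=\langle X,X\rangle+\langle\Rc|X|^2,1\rangle-2\langle\Rc X,X\rangle .
\]
As $\Rc$ is self-adjoint and $\Rc1=1$, the right-hand side equals $2\langle(\mathrm{Id}-\Rc)X,X\rangle$. Since $\mathrm{Id}-\Rc\le A$, it is at most $2\langle AX,X\rangle=\sum_{i,j}w'_{ij}s_{ij}^2$. This proves \eqref{eq:Res}.

\smallskip
\textit{Step 3: penalisation.} Let $b_i:=\sum_jw_{ij}s_{ij}^2>0$. For integers $k\ge0$, define
\[
N(f):=\sum_ib_i\dist\big(f_i,F(\mu_i)\big)^2,\qquad\Phi_k:=\min_f\big\{Q(f)+4^kN(f)\big\}.
\]
The minimum is taken over $\prod_iL^2(\mu_i;\R^d)$. It is attained because the functional is convex, continuous and coercive. To bound $\Phi_0$, pick $g\in F(\mu_1)$ and let every $f_i$ be the constant $\int g\,d\mu_1$. Then $Q(f)=0$, and \eqref{eq:PlanLip} for the plan $\mu_i\otimes\mu_1$ gives $\dist(f_i,F(\mu_i))\le1$. Thus $\Phi_0\le\sum_{i,j}w_{ij}s_{ij}^2$.

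Now fix $k$, let $f$ achieve $\Phi_k$, and take $a_i:=4^kb_i$ in Step 2, so that $4^kN=\dist(\cdot,\F)^2$. Call a pair $(i,j)$ \textit{short} if $s_{ij}^2\le2^{-k}$, and \textit{long} otherwise. Let $A$ and $A'$ be the operators \eqref{eq:A} obtained by restricting $w$ to short and long pairs respectively. If $\Pi$ denotes the projection onto $\F$, the optimality condition for $f$ reads $Af+A'f+f-\Pi f=0$, that is
\[
f=\Rc\Pi f-\Rc A'f .
\]
We have $\sum_{j:(i,j)\text{ long}}w_{ij}\le2^kb_i=2^{-k}a_i$. The Cauchy--Schwarz and Jensen inequalities then give
\[
\|A'f\|^2\le\sum_i\frac1{a_i}\Big(\sum_{j:(i,j)\text{ long}}w_{ij}\Big)\sum_jw_{ij}[f]_{ij}^2\le2^{1-k}\Phi_k .
\]
Let $\sigma_k:=\sum_{(i,j)\text{ short}}w_{ij}s_{ij}^2$. Combining the last two displays with \eqref{eq:Res}, we get $4^kN(f)\le2\sigma_k+2^{2-k}\Phi_k$. Using $f$ as a competitor for $\Phi_{k+1}$ yields
\[
\Phi_{k+1}\le\Phi_k+3\cdot4^kN(f)\le(1+12\cdot2^{-k})\Phi_k+6\sigma_k .
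\]
A pair with $i\ne j$ is short for at most $1+2\log_2(1/s_{ij})$ values of $k$. Therefore
\[
\sup_k\Phi_k\le e^{24}\Big(\Phi_0+6\sum_k\sigma_k\Big)\le19e^{24}\sum_{i,j}w_{ij}\,\omega(s_{ij})^2 .
\]
In particular, $N$ tends to zero along the minimisers. Since $\F$ is compact, a subsequence of them converges to some $f\in\F$ with $Q(f)\le\sup_k\Phi_k$. This proves \eqref{eq:Energy}.
\end{proof}

\subsection{Parametrisation with an Osgood modulus}

Proposition \ref{prop:Sel} does not provide a canonical selection, whereas we need one which is measurable in $t$ and continuous in $u$. We obtain it by treating all Lipschitz set-valued maps at once.

\begin{thm}\label{thm:Osgood}
Under \textnormal{(D)}, the map $V$ has a parametrisation such that
\begin{equation}\label{eq:Osgood}
\|v(t,\mu,u)-v(t,\nu,u)\|_{L^2(\mu)}\le C\kappa(t)\,\omega(W_2(\mu,\nu))
\end{equation}
for all $t\in[0,T]$, $\mu,\nu\in\Pc(K)$ and $u\in\U$, where $C$ depends only on $R$.
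\end{thm}

\begin{proof}
Let $\G$ be the set of $10$-Lipschitz maps $G:(\Pc(K),W_1)\to\Kc$, with the uniform distance $\mathsf d_\G\le2$. It is compact by the Ascoli--Arzel\`a theorem. For each $k\ge0$, choose a finite continuous partition of unity $(\phi_{k,i})_i$ of $\G$ whose supports have diameter at most $2^{-k}$, and set
\[
\Theta(G):=\big(2^{1-k}\phi_{k,i}(G)^{1/2}\big)_{k,i}\in\ell^2 .
\]
This map is continuous and $|\Theta|^2=16/3$. If $2^{-k}<\mathsf d_\G(G,G')\le2^{1-k}$, then no $\phi_{k,i}$ is positive at both $G$ and $G'$. It follows that $|\Theta(G)-\Theta(G')|\ge\mathsf d_\G(G,G')$ for all $G,G'\in\G$.

Let $\lambda$ be the normalised Lebesgue measure on $K$, and write $\bar\mu:=(\mu+\lambda)/2$. Kantorovich duality gives $W_1(\mu,\nu)=2W_1(\bar\mu,\bar\nu)$. The set $Z:=K\times\Theta(\G)\subset\R^d\times\ell^2$ is compact, with diameter at most $2R+5$. Let $\Sc$ consist of the measures $\bar\mu\otimes\delta_{\Theta(G)}$, each of which determines the pair $(G,\mu)$. To such a measure we attach the set $G(\mu)$, regarded as a subset of $L^2(\bar\mu;\R^d)$. This identification is injective, since $\bar\mu$ has support $K$.

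Let $\gamma$ be a plan between the measures associated with $(G,\mu)$ and $(G',\nu)$, and let $c(\gamma)$ be the right-hand side of \eqref{eq:PlanLip}. For any $g\in G'(\nu)$, there is $f\in G(\mu)$ with
\[
\|f-g\|_\infty\le20W_1(\bar\mu,\bar\nu)+\mathsf d_\G(G,G')\le21c(\gamma).
\]
As $g$ is $1$-Lipschitz, condition \eqref{eq:PlanLip} holds for the sets $G(\mu)/22$. Proposition \ref{prop:Sel} thus provides fields $\Sigma(G,\mu)\in G(\mu)$. Using again that they are $1$-Lipschitz, along with $W_2(\bar\mu,\bar\nu)\le W_2(\mu,\nu)$, we deduce from \eqref{eq:Sel} that
\begin{equation}\label{eq:Univ}
\|\Sigma(G,\mu)-\Sigma(G',\nu)\|_{L^2(\mu+\lambda)}\le C\,\omega\big(W_2(\mu,\nu)+|\Theta(G)-\Theta(G')|\big).
\end{equation}
On the compact set $\U$, convergence in $L^2(\lambda)$ implies uniform convergence. Hence $\Sigma:\G\times\Pc(K)\to\U$ is continuous.

Finally, let $G_{t,u}(\mu):=I(\bar V(t,\mu),u)$. By Lemma \ref{lem:Int}, $G_{t,u}$ belongs to $\G$ and is continuous in $u$. It is measurable in $t$, because $\G$ is separable and $\mathsf d_\G$ can be computed on a countable dense subset of $\Pc(K)$. Moreover $G_{t,u}(\mu)=\{u\}$ when $u\in\bar V(t,\mu)$. Therefore
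\[
v(t,\mu,u):=\kappa(t)\,\Sigma(G_{t,u},\mu)
\]
is a parametrisation, and \eqref{eq:Osgood} follows from \eqref{eq:Univ} with $G=G'$.
\end{proof}

\section{Well-posedness of the associated control system}\label{sec:WP}

We now turn to trajectories. A \textit{control} is a measurable map $u:[0,T]\to\U$.

\begin{prop}\label{prop:Same}
Assume \textnormal{(D)}, and let $v$ be a parametrisation of $V$. A continuous curve in $\Pc(K)$ solves \eqref{eq:DI} if and only if it solves \eqref{eq:CS} for some control.
\end{prop}

\begin{proof}
For any control, $t\mapsto v(t,\mu(t),u(t))$ is a measurable selection of $V(t,\mu(t))$. Conversely, if $b$ is such a selection, then $u:=b/\kappa$ is a control and $v(t,\mu(t),u(t))=b(t)$ by Definition \ref{def:Par}.
\end{proof}

Together with this proposition, the next theorem answers the question raised in the introduction.

\begin{thm}\label{thm:WP}
Assume \textnormal{(D)}, and let $v$ be given by Theorem \ref{thm:Osgood}. For every control and every initial datum in $\Pc(B(0,r))$, system \eqref{eq:CS} has exactly one solution with values in $\Pc(K)$. Two solutions driven by the same control, with $\delta:=W_2(\mu(0),\nu(0))>0$, satisfy
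\begin{equation}\label{eq:Stab}
W_2(\mu(t),\nu(t))\le\delta\exp\Big(C\big(1+\log^+(1/\delta)\big)^{1/2}\int_0^t\kappa(s)\,ds\Big),
\end{equation}
where $C$ depends only on $R$. Moreover, for $p\in[1,+\infty)$ and $0<\alpha<\min\{p/2,2/p\}$,
\begin{equation}\label{eq:StabP}
\sup_{t\in[0,T]}W_p(\mu(t),\nu(t))\le C'\,W_p(\mu(0),\nu(0))^\alpha ,
\end{equation}
where $C'$ depends only on $p,\alpha,R$ and $\|\kappa\|_{L^1}$.
\end{thm}

\begin{proof}
Fix a control $u(\cdot)$ and $\mu^0\in\Pc(B(0,r))$. Let $\mathcal C$ be the set of curves starting from $\mu^0$ such that
\[
\supp\mu(t)\subset B(0,\rho(t)),\qquad W_1(\mu(s),\mu(t))\le\rho(t)-\rho(s)\quad\text{for }0\le s\le t\le T .
\]
It is non-empty, convex and compact for the uniform $W_1$-distance, which is induced by a norm. Given $\mu(\cdot)\in\mathcal C$, the extended field $b(t):=v(t,\mu(t),u(t))$ satisfies $|b(t,x)|\le m(t)(1+|x|+\rho(t))$. Its characteristics issued from $B(0,r)$ thus obey $|x(t)|\le\rho(t)$ and $|\dot x(t)|\le\dot\rho(t)$. Hence the pushforward of $\mu^0$ by its flow belongs to $\mathcal C$. This defines a map from $\mathcal C$ to itself. It is continuous, by the continuity of $v$ in $\mu$, dominated convergence and Gr\"onwall's lemma. Schauder's theorem gives a fixed point, which solves \eqref{eq:CS}.

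Next, let $\mu(\cdot),\nu(\cdot)$ be two solutions, and let $X_t,Y_t$ be the flows of their velocity fields $b,b'$. Take a $W_2$-optimal plan $\gamma$ between the initial data, and set
\[
\Delta(t):=\|X_t(x)-Y_t(y)\|_{L^2(\gamma)}\ge W_2(\mu(t),\nu(t)).
\]
By Minkowski's inequality, \eqref{eq:Osgood} and $s\le\omega(s)$,
\begin{equation}\label{eq:Gron}
\Delta(t)\le\Delta(0)+\int_0^t\Big(\|b(s)-b'(s)\|_{L^2(\mu(s))}+\kappa(s)\Delta(s)\Big)ds\le\Delta(0)+C\int_0^t\kappa(s)\,\omega(\Delta(s))\,ds .
\end{equation}
Let $\delta>0$ satisfy $\delta\ge\Delta(0)$, and set $z(t):=\delta+C\int_0^t\kappa\,\omega(\Delta)\,ds$. Then $z\ge\max\{\delta,\Delta\}$, so that
\[
\dot z\le C\kappa\,\omega(z)\le C\kappa\big(1+\log^+(1/\delta)\big)^{1/2}z .
\]
This proves \eqref{eq:Stab}. If $\Delta(0)=0$, letting $\delta\to0$ proves uniqueness.

For $\delta\le2R$ and any $\theta\in(0,1)$, the right-hand side of \eqref{eq:Stab} is bounded by a constant multiple of $\delta^\theta$. Estimate \eqref{eq:StabP} then follows from the inequalities
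\[
W_p\le W_2\le(2R)^{1-p/2}W_p^{p/2}\quad(p\le2),\qquad W_2\le W_p\le(2R)^{1-2/p}W_2^{2/p}\quad(p\ge2),
\]
which hold on $\Pc(K)$.
\end{proof}

\begin{rmk}
Let $\mu^*(\cdot)$ be any solution of \eqref{eq:DI} issued from $\Pc(B(0,r))$, for instance an optimal trajectory of a Mayer problem, and let $u^*(\cdot)$ generate it. Then $(t,\mu)\mapsto v(t,\mu,u^*(t))$ is an admissible feedback law which reproduces $\mu^*(\cdot)$. Its closed loop is well posed from every initial datum in $\Pc(B(0,r))$. This includes the empirical measures of finitely many agents, with estimates independent of their number.
\end{rmk}

\section{Example showing optimality}\label{sec:Ex}

A single autonomous inclusion shows the limits of the above results. For $p\in[1,+\infty)$, let
\[
\beta_{p,d}:=\min\Big\{\frac{p(d+2)}{2(d+p)},\frac{2(d+p)}{p(d+2)}\Big\}.
\]
Note that $\beta_{p,d}<1$ when $p\neq2$, and that $\beta_{p,d}\to\min\{p/2,2/p\}$ as $d\to+\infty$. The upper limits below are taken over pairs of distinct measures $\mu,\nu\in\Pc(B(0,1))$, as $W_1(\mu,\nu)\to0$.

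\begin{thm}\label{thm:Sharp}
Let $d\ge1$ and $T>0$. There is a map $V:\Pc_c(\R^d)\rightrightarrows C^0(\R^d,\R^d)$ with non-empty compact convex values, Lipschitz from $W_1$ to $\dH$, whose elements are uniformly Lipschitz and supported in $B(0,1)$, and which has the following properties.
\begin{enumerate}
\item[$(a)$] Every selection $f(\mu)\in V(\mu)$ satisfies
\[
\limsup\frac{\|f(\mu)-f(\nu)\|_\infty}{W_1(\mu,\nu)^{1/(d+1)}}>0,\qquad
\limsup\frac{\|f(\mu)-f(\nu)\|_{L^2(\mu)}}{\omega(W_2(\mu,\nu))}>0 .
\]
\item[$(b)$] For each $\mu\in\Pc(B(0,1))$, let $t\mapsto S_t\mu$ be any solution of \eqref{eq:DI} starting from $\mu$. Then for all $t\in(0,T]$ and $p\in[1,+\infty)\setminus\{2\}$,
\[
\limsup\frac{W_p(S_t\mu,S_t\nu)}{W_p(\mu,\nu)^{\beta_{p,d}}}>0,\qquad
\limsup\frac{W_2(S_t\mu,S_t\nu)}{\omega(W_2(\mu,\nu))}>0 .
\]
\end{enumerate}
\end{thm}

This map satisfies the hypotheses of \cite{BF20}, and its restrictions satisfy (D). The idea is to split a finite crowd in two halves. The first stays at rest, and its positions encode a vertex of a discrete cube. This vertex prescribes the velocities allowed to the second half. We begin with the discrete part of the construction.

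\subsection{Set-valued maps on the discrete cube}

For $a\in\{-1,1\}^n$, let $a^i$ be the \textit{adjacent} vertex obtained by changing the sign of $a_i$. If $N$ divides $n$, define $\pi_N(a)\in\{-1,1\}^N$ by $\pi_N(a)_k:=\prod_{i\equiv k\ (\mathrm{mod}\,N)}a_i$. The coordinates of $\R^N$ are indexed modulo $N$. For $b\in\{-1,1\}^N$, let
\[
H_N(b):=\big\{z\in[-1,1]^N~\text{s.t.}~b\cdot z\ge N/2\big\}.
\]
In this subsection, Hausdorff distances refer to the norm $\|\cdot\|_\infty$.

\begin{lem}\label{lem:Cube}
\begin{enumerate}
\item[$(i)$] If $b,b'$ differ in $k$ coordinates and $\theta:=\min\{1,4k/N\}$, then $(1-\theta)H_N(b)+\theta b'\subset H_N(b')$. In particular, $\dH(H_N(b),H_N(b'))\le2\theta$.
\item[$(ii)$] If $z(a)\in H_N(\pi_N(a))$ for all $a\in\{-1,1\}^n$, then $\E\,|z_i(a)-z_i(a^i)|\ge1$, where $a$ and $i\in\{1,\dots,n\}$ are uniform and independent.
\end{enumerate}
\end{lem}

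\begin{proof}
Item $(i)$ is clear if $\theta=1$. Otherwise, any $z\in H_N(b)$ satisfies $b'\cdot z\ge N/2-2k$, and $(1-\theta)(N/2-2k)+\theta N\ge N/2$. For $(ii)$, the identity $\pi_N(a^i)_i=-\pi_N(a)_i$ gives
\[
\E\big[\pi_N(a)_i\big(z_i(a)-z_i(a^i)\big)\big]=2\,\E\big[\pi_N(a)_iz_i(a)\big]=\tfrac2N\,\E\big[\pi_N(a)\cdot z(a)\big]\ge1 .\qedhere
\]
\end{proof}

\begin{Def}
A \textnormal{pattern} of size $M$ consists of an injective map $\xi:\{-1,1\}^n\to[-1,1]^M$ and of non-empty compact convex sets $F(a)\subset[-1,1]^M$ such that $\dH(F(a),F(b))\le\|\xi(a)-\xi(b)\|_1$ for all $a,b\in\{-1,1\}^n$.
\end{Def}

\begin{lem}\label{lem:Pat}
There is $c>0$ such that, for every large power of two $n$, there are patterns of the four types below. For each of them and for every choice of $y(a)\in F(a)$, there are adjacent vertices $a,b$ satisfying the stated bounds for all $p\in[1,+\infty)$.
\[
\begin{array}{llll}
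\textnormal{(I)}&M=n,&\|\xi(a)-\xi(b)\|_1\le2n^{-1},&\|y(a)-y(b)\|_\infty\ge c;\\[3pt]
\textnormal{(II)}&M=2n,&\|\xi(a)-\xi(b)\|_p\le2n^{-1/p},&\|y(a)-y(b)\|_1\ge cn^{-1/2};\\[3pt]
\textnormal{(III)}&M=4n,&\|\xi(a)-\xi(b)\|_\infty\le n^{-1/2},&\|y(a)-y(b)\|_p\ge cn^{-1/p};\\[3pt]
\textnormal{(IV)}&M=n^2,&\|\xi(a)-\xi(b)\|_\infty\le n^{-1/2},&\|y(a)-y(b)\|_2\ge cn^{-1/2}\sqrt{\log n}.
\end{array}
\]
\end{lem}

\begin{proof}
Repeating all the coordinates of a vector equally often leaves the normalised norms unchanged. We do this tacitly to adjust sizes. Let $k$ denote the number of coordinates in which $a$ and $b$ differ, and let $\zeta_i$ be given by Theorem \ref{thm:Signs}.

We use two maps $\xi$. The first is $\xi'(a):=a$, for which $\|\xi'(a)-\xi'(b)\|_p=2(k/n)^{1/p}$. The second is defined coordinatewise by
\[
\xi''(a):=(\cos\vartheta(a),\sin\vartheta(a))\in[-1,1]^{4n},\qquad\vartheta(a):=\frac{c_0^3}{4\sqrt n}\sum_ia_i\zeta_i .
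\]
Clearly $\|\xi''(a)-\xi''(b)\|_\infty\le n^{-1/2}$ for adjacent vertices. For general $a\neq b$, let $Y:=\sum_i(a_i-b_i)\zeta_i$ and $s:=|a-b|=2\sqrt k$. Then $\|Y\|_1\ge c_0s$ and $\|Y\|_2\le s/c_0$. The coordinates of $Y$ whose modulus exceeds $2s/c_0^3$ thus contribute at most $c_0s/2$ to $\|Y\|_1$. At the remaining coordinates, the angles $\vartheta(a)$ and $\vartheta(b)$ differ by at most $1$, so the chord between them is at least half of their difference. Hence there is an absolute $c_1>0$ such that
\begin{equation}\label{eq:Xi}
\|\xi''(a)-\xi''(b)\|_1\ge c_1\sqrt{k/n}\ge c_1k/n .
\end{equation}
Below, $c_2>0$ is a sufficiently small absolute constant.

\textit{Types} (I) \textit{and} (III). Take $(\xi',H_n/4)$ and $(\xi'',c_2H_n)$ respectively. These are patterns by Lemma \ref{lem:Cube}-$(i)$ and \eqref{eq:Xi}. By Lemma \ref{lem:Cube}-$(ii)$ with $N=n$, any selection of $H_n$ has a coordinate which changes by at least $1$ between two adjacent vertices. Both lower bounds follow.

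\textit{Type} (II). Define $\Lambda:\R^{2n}\to\R^n$ by $(\Lambda y)_i:=\frac{\sqrt n}{c_0}\cdot\frac{y\cdot\zeta_i}{2n}$. The support function of $\Lambda([-1,1]^{2n})$ at $x$ is $\frac{\sqrt n}{c_0}\|\sum_ix_i\zeta_i\|_1\ge\sqrt n\,|x|$. Each vertex $b$ is therefore equal to $\Lambda y^b$ for some $y^b\in[-1,1]^{2n}$. Take $\xi'$ and
\[
F(a):=\tfrac14\big\{y\in[-1,1]^{2n}~\text{s.t.}~\Lambda y\in H_n(a)\big\}.
\]
By Lemma \ref{lem:Cube}-$(i)$, we have $(1-\theta)F(a)+\theta y^b/4\subset F(b)$ with $\theta=\min\{1,4k/n\}$. Thus $\dH(F(a),F(b))\le2k/n$, as required. The lower bound follows from Lemma \ref{lem:Cube}-$(ii)$ applied to $4\Lambda y(a)$, since $\|\Lambda y\|_\infty\le c_0^{-1}\sqrt n\,\|y\|_1$.

\textit{Type} (IV). Write $n=2^J$, and index the coordinates of $\R^{n^2}$ by $(i,\sigma)\in\{1,\dots,n\}\times\{-1,1\}^J$. For $z=(z^1,\dots,z^J)\in\prod_{j=1}^J\R^{2^j}$, set
\[
(\Psi z)_{i,\sigma}:=n^{-1/2}\sum_{j=1}^J\sigma_j2^{j/2}z^j_i .
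\]
Then $\|\Psi z\|_2^2=\frac1n\sum_j|z^j|^2$ and $\|\Psi z\|_\infty\le n^{-1/2}\sum_j2^{j/2}\|z^j\|_\infty$. Take $\xi''$ and
\[
F(a):=c_2\Psi\Big(\prod_{j=1}^JH_{2^j}(\pi_{2^j}(a))\Big)\subset[-4c_2,4c_2]^{n^2}.
\]
The vertices $\pi_{2^j}(a)$ and $\pi_{2^j}(b)$ differ in at most $k$ coordinates. By Lemma \ref{lem:Cube}-$(i)$,
\[
\dH(F(a),F(b))\le8c_2n^{-1/2}\sum_j2^{j/2}\min\{1,k2^{-j}\}\le56c_2\sqrt{k/n},
\]
so we obtain a pattern by \eqref{eq:Xi}. If $y(a)=c_2\Psi z(a)$ is a selection, Lemma \ref{lem:Cube}-$(ii)$ gives $\E\,|z^j(a)-z^j(a^i)|^2\ge1$ for every $j$. Hence $\E\,\|y(a)-y(a^i)\|_2^2\ge c_2^2J/n$.
\end{proof}

\subsection{Construction of the inclusion}

\begin{proof}[Proof of Theorem \ref{thm:Sharp}]
Choose $c_d>0$ such that, for every $M\geq1$, the ball $B(0,1/8)$ contains $2M$ points at mutual distances at least $h:=c_dM^{-1/d}$. Take a sequence of patterns, indexed by $j\ge1$, in which each of the four types occurs infinitely often, and whose sizes grow so fast that $h_j\le2^{-j-5}$. Let $\chi:\R_+\to[0,1]$ be the piecewise affine $4$-Lipschitz function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,+\infty)$, and let $e$ be a unit vector of $\R^d$.

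\smallskip
\textit{Step 1: one pattern.} Fix $j$, denote the corresponding pattern by $(\xi,F)$, and set $\varepsilon:=h/(4+4T)$. Translate $2M$ points as above so that their barycentre is $2^{-j-2}e$, and call them $x_1,\dots,x_M,x'_1,\dots,x'_M$. They lie in $B(0,1/2)$. For $z,\eta\in[-h/4,h/4]^M$ and $y\in\R^M$, define
\[
\mu[z,\eta]:=\frac1{2M}\sum_{k=1}^M\big(\delta_{x_k+z_ke}+\delta_{x'_k+\eta_ke}\big),\qquad
g_y(x):=\sum_{k=1}^My_k\,\chi\Big(\frac{|x-x'_k|}h\Big)e .
\]
We have $\|g_y\|_\infty=\|y\|_\infty$ and $\Lip(g_y)\le4\|y\|_\infty/h$. Corresponding atoms of two such measures are at distance at most $h/2$, while all other pairs of atoms are at distance at least $h/2$. Therefore
\begin{equation}\label{eq:Wp}
W_p\big(\mu[z,\eta],\mu[z',\eta']\big)^p=\tfrac12\big(\|z-z'\|_p^p+\|\eta-\eta'\|_p^p\big).
\end{equation}

Let $\Sc_j$ be the compact set of all measures $\mu[\varepsilon\xi(a),\eta]$. By \eqref{eq:Wp}, the map $\mu[\varepsilon\xi(a),\eta]\mapsto\varepsilon F(a)$ is $2$-Lipschitz on $(\Sc_j,W_1)$. Lemma \ref{lem:Ext} extends it to an $18$-Lipschitz map $\tilde F$ on $\Pc_c(\R^d)$, with values in the compact convex subsets of $(\R^M,\|\cdot\|_\infty)$. Set
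\[
\theta(\mu):=\chi\big(W_1(\mu,\mu[0,0])/h\big),\qquad V_j(\mu):=\big\{g_y~\text{s.t.}~y\in\theta(\mu)\tilde F(\mu)\big\}.
\]
Then $\theta=1$ on $\Sc_j$, and $V_j=\{0\}$ outside the open $W_1$-ball $\Nc_j$ of centre $\mu[0,0]$ and radius $h/2$. On $\Nc_j$, the elements of $\tilde F$ have norm at most $\varepsilon+18\cdot3h/4\le14h$. It follows that the fields in $V_j(\mu)$ are $56$-Lipschitz and that $V_j$ is $74$-Lipschitz.

\smallskip
\textit{Step 2: gluing.} The barycentre is $1$-Lipschitz for $W_1$, so the balls $\Nc_j$ are pairwise disjoint. Let $V:=V_j$ on $\Nc_j$, and $V:=\{0\}$ elsewhere. At most two of the maps $V_j$ are non-trivial at a given pair of measures. Hence $V$ is $148$-Lipschitz, and it has all the required structural properties.

\smallskip
\textit{Step 3: velocities and trajectories.} Fix $j$ again, and let $\mu_a:=\mu[\varepsilon\xi(a),0]$. By \eqref{eq:Wp},
\begin{equation}\label{eq:In}
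0<W_p(\mu_a,\mu_b)\le\varepsilon\|\xi(a)-\xi(b)\|_p\qquad\text{for }a\ne b .
\end{equation}
If $f$ is a selection of $V$, then $f(\mu_a)=g_{\varepsilon y(a)}$ for some $y(a)\in F(a)$, and
\begin{equation}\label{eq:OutV}
\|f(\mu_a)-f(\mu_b)\|_\infty=\varepsilon\|y(a)-y(b)\|_\infty,\qquad
\|f(\mu_a)-f(\mu_b)\|_{L^2(\mu_a)}=\tfrac{\varepsilon}{\sqrt2}\|y(a)-y(b)\|_2 .
\end{equation}

Consider now a solution starting from $\mu_a$. As long as it stays in $\Nc_j$, its velocity is parallel to $e$ and vanishes near the first $M$ atoms, which remain at rest. As long as the displacement $\eta(t)$ of the other atoms satisfies $\|\eta(t)\|_\infty<h/4$, the solution equals $\mu[\varepsilon\xi(a),\eta(t)]\in\Sc_j\subset\Nc_j$, and $\dot\eta(t)\in\varepsilon F(a)$. This forces $\|\eta(t)\|_\infty\le\varepsilon T<h/4$, so by continuity the description holds on all of $[0,T]$. Since $F(a)$ is compact and convex, $\eta(t)\in t\varepsilon F(a)$. For each $t\in(0,T]$, we thus find $y(a)\in F(a)$ such that
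\begin{equation}\label{eq:OutT}
W_p(S_t\mu_a,S_t\mu_b)\ge\tfrac12t\varepsilon\|y(a)-y(b)\|_p .
\end{equation}

\smallskip
\textit{Step 4: conclusion.} We apply \eqref{eq:In}--\eqref{eq:OutT} to the adjacent vertices given by Lemma \ref{lem:Pat}. The positive constants $c,C$ below do not depend on $n$. Note that $\varepsilon$ is comparable to $n^{-1/d}$ for the first three types, and to $n^{-2/d}$ for the fourth.
\begin{itemize}
\item Type (I) gives $W_1(\mu_a,\mu_b)\le Cn^{-1/d-1}$ and $\|f(\mu_a)-f(\mu_b)\|_\infty\ge cn^{-1/d}$. This proves the first part of $(a)$.
\item Type (II) gives $W_p(\mu_a,\mu_b)\le Cn^{-1/d-1/p}$ and $W_p(S_t\mu_a,S_t\mu_b)\ge ct\,n^{-1/d-1/2}$. This proves the first part of $(b)$ for $p<2$.
\item Type (III) gives $W_p(\mu_a,\mu_b)\le Cn^{-1/d-1/2}$ and $W_p(S_t\mu_a,S_t\mu_b)\ge ct\,n^{-1/d-1/p}$. This proves it for $p>2$.
\item Type (IV) gives $\omega(W_2(\mu_a,\mu_b))\le\omega(\varepsilon n^{-1/2})\le C\varepsilon n^{-1/2}\sqrt{\log n}$, whereas $\varepsilon\|y(a)-y(b)\|_2\ge c\varepsilon n^{-1/2}\sqrt{\log n}$. This proves the second parts of $(a)$ and $(b)$.\qedhere
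\end{itemize}
\end{proof}

In particular, the correspondence of \cite{BF20} has no converse among Lipschitz control systems with a fixed control set.

\begin{cor}
Let $V$ be given by Theorem \ref{thm:Sharp}. Consider a system \eqref{eq:CS} with a non-empty control set independent of the state, which satisfies the Cauchy--Lipschitz hypothesis \textnormal{(OCP)-$(ii)$} of \cite{BF20}. Then some trajectory of this system issued from $\Pc(B(0,1))$ does not solve \eqref{eq:DI}.
\end{cor}

\begin{proof}
The hypothesis requires sublinear growth, and local Lipschitz continuity in $x$ and in $\mu$ for $W_1$, with integrable constants. Fix one control. It generates a trajectory from every initial datum in $\Pc(B(0,1))$, and all of these are supported in a common ball \cite{BF20}. Since $W_1\le W_2$, the computation \eqref{eq:Gron} applies with $s$ in place of $\omega(s)$. These trajectories are therefore $W_2$-Lipschitz in the initial datum. By Theorem \ref{thm:Sharp}-$(b)$, they cannot all solve \eqref{eq:DI}.
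\end{proof}

\section{Future work}\label{sec:Fut}

In a fixed dimension and for $p\ne2$, our results place the critical H\"older exponent of trajectories between $\min\{p/2,2/p\}$ and $\beta_{p,d}$, without determining it. For $p=2$, the modulus of the velocities is sharp, but a gap remains between \eqref{eq:Stab} and Theorem \ref{thm:Sharp}-$(b)$. We also do not know whether a single parametrisation can satisfy the estimates of both Theorems \ref{thm:Holder} and \ref{thm:Osgood}, nor whether the exponent $1/2$ is attained in Theorem \ref{thm:Holder} when $d=1$.

\end{document}
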